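\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Halve}{\textsc{Halve}}

\title{Non-stochastic Best Arm Identification with Pairwise Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the expense of reloading models and rebuilding data pipelines during hyperparameter optimization, we study non-stochastic best arm identification with pairwise switching costs, a direction left open by Jamieson and Talwalkar. Let $L$ be the cost of one tour through the $n$ arms. Successive Halving can pay order $L\log n$ for switching. For every symmetric cost, we give an algorithm that meets the same guarantee with high probability, makes the same number of pulls to first order, and pays $(4+o(1))L$. Its pulls, loss observations and switching cost are simultaneously optimal up to constants. More generally, suppose that reversing a switch can cost $\beta$ times as much as making it, and that the pulls may exceed the problem's complexity by a factor $\rho\ge\log_2 n$. We show that the optimal worst-case number of tours is $\log_2(1+\log_\rho\min\{\beta,n\})$ up to an \emph{additive} constant, and that deterministic algorithms need exponentially more. For stochastic arms with a fixed budget, the same formula holds up to a constant factor.
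\end{abstract}

\section{Introduction}

Early stopping has become a standard part of hyperparameter optimization. Its best known form is Successive Halving \citep{karnin}, which trains all candidates briefly, keeps the better half, and repeats. \citet{jt} modeled the candidates as bandit arms whose losses converge at an unknown rate. They proved that $O(H\log n)$ pulls suffice to find the best of $n$ arms, where $H$ measures how long the loss sequences take to separate.

This analysis treats a move from one arm to another as free. In practice a move may mean swapping a large model out of memory or recomputing the features on which a model is trained, and its cost depends on how much the two models share. \citet{jt} proposed adding such pairwise switching costs to their framework. The two strategies they compared react to these costs in opposite ways. Uniform allocation visits each arm once but wastes pulls. Successive Halving saves pulls but may repeat almost the whole tour of the arms $\log n$ times. We therefore ask: \emph{Can one have the savings of early stopping at the switching cost of training the models one after another?}

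Two difficulties stand in the way.
\begin{enumerate}
\item Since the convergence rate is unknown, a loss has no meaning on its own. An arm can be stopped only by comparison with other arms, many of which have not been visited yet.
\item The switching costs dictate the order of the visits, so we cannot shuffle the arms. Along a cheap tour, every arm may look better than all the arms before it.
\end{enumerate}

We show that the answer is yes for every symmetric cost: about four tours suffice. For asymmetric costs the answer is no, and we determine the number of tours required up to an additive constant. It is never more than about $\log_2\log_2 n$.

Section~\ref{sec:setting} defines the problem and reviews related work. Section~\ref{sec:alg} presents the algorithm, its guarantees and the matching lower bounds. Section~\ref{sec:hpo} returns to hyperparameter optimization.

\section{Best arm identification with switching costs}\label{sec:setting}

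There are $n\ge4$ arms. An oblivious adversary fixes real losses $\ell_{i,t}$ with limits $\nu_i=\lim_{t\to\infty}\ell_{i,t}$. Figure~\ref{fig:game} gives the protocol. We keep separate accounts of pulls, observations and switching cost.

\begin{figure}[h]
\centering
\fbox{\parbox{0.9\linewidth}{\small
\underline{\textbf{Best Arm Problem with Switching Costs}}\\[2pt]
\textbf{input}: $n$ arms and costs $d(i,j)\ge0$. One arm is loaded at any time.\\
\textbf{repeat} one of the following, where $i$ is the loaded arm and $T_i$ is its number of pulls so far:\\
\hspace*{1em}\emph{pull}: increase $T_i$ by one;\\
\hspace*{1em}\emph{observe}: learn $\ell_{i,T_i}$;\\
\hspace*{1em}\emph{switch}: load an arm $j$ and pay $d(i,j)$.\\
\textbf{output}: an arm $\widehat i$.}}
\caption{The protocol. An arm keeps its progress when it is unloaded.}\label{fig:game}
\end{figure}

We assume that $d$ satisfies the triangle inequality, since a switch can always be routed along a cheapest path. Let $L$ be the cost of a cheapest closed tour through all arms. Our upper bounds also hold for any other given tour, with $L$ its cost. The \emph{asymmetry} of $d$ is the least $\beta\ge1$ with $d(j,i)\le\beta d(i,j)$ for all $i,j$, or $\infty$ if there is none.

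For the analysis, index the arms so that $\nu_1<\nu_2\le\dots\le\nu_n$, and let $\Delta_i=\nu_i-\nu_1$. For $\epsilon\ge0$ define
\[
\bar\gamma(t)=\max_i\sup_{s\ge t}|\ell_{i,s}-\nu_i|,\qquad
\bar\gamma^{-1}(\alpha)=\min\{t\ge1:\bar\gamma(t)<\alpha\},\qquad
H_\epsilon=\max_{i\ge2}\; i\,\bar\gamma^{-1}\big(\max\{\tfrac{\Delta_i}2,\tfrac\epsilon4\}\big).
\]
The strict inequality serves to rule out ties. Apart from this convention and rounding, $H=H_0$ is the complexity in Theorem~1 of \citet{jt}, and $H_\epsilon$ is the version of \citet{hyperband} for finding an arm with $\Delta_i\le\epsilon$. The algorithm knows neither $\bar\gamma$ nor the gaps. It receives a number $h\ge n$, which plays the role of the budget per round of Successive Halving, and it should succeed whenever $H\le h$. Section~\ref{sec:hpo} removes this input.

\subsection{Related work}

Switching costs have mainly been studied for cumulative regret. They raise the adversarial regret over $T$ rounds to about $T^{2/3}$ \citep{dekel}, and \citet{koren} treat general metrics. For stochastic losses, $O(\log\log T)$ phases suffice \citep{cds}, and \citet{slx} express the regret in terms of the number of Hamiltonian paths that the switching budget can buy. These stochastic algorithms rely on confidence intervals, which our setting lacks. \citet{guha} give approximation algorithms for metric switching costs under a known prior.

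In hyperparameter optimization, \citet{pipelines} combine Successive Halving with the caching of shared pipeline stages, and \citet{lin} study switching costs in Bayesian optimization. \citet{chen} turn any batched algorithm into one for movement costs by planning a tour for each batch. Applied to Successive Halving, this gives the second and third rows of Table~\ref{tab}, which are the best previous bounds we know of for our problem.

Streaming bandits are also related, since a pass over a stream is a tour of a one-way cycle. \citet{jin} find the best stochastic arm with nearly instance-optimal sample complexity in $O(\log(1/\Delta_2))$ passes. When $\Delta_2$ is given, \citet{karpov} show that $O(\log n)$ passes suffice and that $\Omega(\log n/\log\log n)$ are needed with small memory. We find that the answer becomes $\Theta(\log\log n)$ when a budget is given instead and only the current arm is held.

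\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
Algorithm & pulls & observations & switching cost\\\hline
Uniform allocation & $nh$ & $n$ & $L$\\
Successive Halving & $(1+o(1))h\log_2n$ & $O(n)$ & $L\lceil\log_2n\rceil$\\
The same, keeping a $1/\eta$ fraction & $O(\eta h\log_\eta n)$ & $O(n)$ & $L\lceil\log_\eta n\rceil$\\
This paper, symmetric costs & $(1+o(1))h\log_2n$ & $O(n)$ & $(4+o(1))L$\\
This paper, arbitrary costs & $(1+o(1))h\log_2n$ & $O(n)$ & $(\log_2\frac{\log n}{\log\log n}+O(1))L$
\end{tabular}
\caption{Resources that suffice to find the best arm when $H\le h$. In the last two rows, pulls and switching costs are expectations and the success probability is at least $1-1/n$.}\label{tab}
\end{table}

Several of our ingredients are borrowed. Stopping a run by quantiles of other runs is the idea of the median stopping rule \citep{vizier} and of the rules of \citet{streeter}. Estimating selection thresholds from a sample goes back to \citet{floyd}, and our Lemma~\ref{lem:sample} is a relative approximation bound of the standard kind \citep{lls}. The count of exceptional blocks in Lemma~\ref{lem:blocks} is a sampling argument in the style of \citet{clarkson}. The lower bound on pulls uses the arm-flipping construction of \citet{cl}.

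\section{Proposed algorithm and analysis}\label{sec:alg}

If we knew in advance the losses at which Successive Halving makes its cuts, we could train each arm in a single visit and stop it at the first cut it fails. Our algorithm learns substitutes for these cuts from small pilot runs.

Let $K=\lceil\log_2n\rceil$. For $k=K-1,\dots,0$, \emph{rung} $k$ is the time $t_k=\lceil h/2^k\rceil\le 2h/2^k$. Rungs are counted downward, so that about $2^k$ arms should remain after rung $k$. The \emph{key} $y_k(i)$ is $\ell_{i,t_k}$, with ties between arms broken in a fixed order. To \emph{evaluate} an arm at rung $k$ is to pull it until time $t_k$, observing and recording its key at each rung on the way. A recorded key is never paid for again.

Given thresholds $\theta_{a-1},\dots,\theta_b$, an arm \emph{passes} rung $k$ if $y_j(i)\le\theta_j$ for all $k\le j<a$. To \emph{screen} an arm is to evaluate it at rungs $a-1,\dots,b$ in one visit, stopping at the first rung that it fails. A \emph{lap} follows the tour once and skips the arms where there is nothing to do, so it costs at most $L$.

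We write $\Halve(R,a,b,c)$ for the following procedure. For $k=a-1,\dots,b$, evaluate the remaining arms of $R$ at rung $k$, let $\theta_k$ be the $c_k$th smallest of their keys, and discard the arms with larger keys. Here and below, the $c$th smallest of fewer than $c$ keys is $\infty$. Successive Halving is the case $R=[n]$, $a=K$, $b=0$, $c_k=2^k$. It makes $(K+O(1))h$ pulls in $K$ laps.

\begin{figure}[h]
\centering
\fbox{\parbox{0.9\linewidth}{\small
\underline{\textbf{Block Calibration}}\\[2pt]
\textbf{input}: a set $R$ of arms, rungs $a-1,\dots,b$, capacities $c_k$.\\
Cut the tour into $N_a=\lceil\beta\rceil^2a^5$ consecutive blocks, possibly empty, each costing at most $L/N_a$ from its first arm to its last. Make each block a \emph{pilot} independently with probability $\pi=1/(\lceil\beta\rceil a^2)$.\\[2pt]
\textbf{Lap 1}: in each pilot $B$, run $\Halve(R\cap B,a,b,c)$ by going back and forth inside $B$. Let $\widehat\theta_k$ be the least threshold obtained at rung $k$, or $\infty$ if there is no pilot.\\[2pt]
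\textbf{Lap 2}: in each other block $B$, screen the arms of $R\cap B$ with $\widehat\theta$. As soon as more than $c_k$ of them have passed some rung $k$, stop screening $B$ and run $\Halve(R\cap B,a,b,c)$.\\[2pt]
\textbf{output}: for each $k$, the $c_k$th smallest key $\theta_k$ among the arms of $R$ evaluated at rung $k$.}}
\caption{Thresholds for many rungs in two laps and a few detours.}\label{fig:block}
\end{figure}

The main subroutine is Block Calibration (Figure~\ref{fig:block}). Going back and forth is affordable inside a few short stretches of the tour. By symmetry, the thresholds found in a few random stretches are tight enough for almost every other stretch, whatever the order of the arms. The subroutine uses too many pulls to be run on all arms, so Pilot Halving (Figure~\ref{fig:alg}) runs it on a sparse sample and screens the remaining arms with the result. This \emph{long} round leaves a number of arms polynomial in $\beta$, $\log n$ and $\log(1/\delta)$. Each \emph{short} round then takes roughly a square root of that number, in one lap and without moving backward.

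\begin{figure}[h]
\centering
\fbox{\parbox{0.9\linewidth}{\small
\underline{\textbf{Pilot Halving Algorithm}}\\[2pt]
\textbf{input}: $h\ge n$, $\rho\in[\log_2n,\,n]$, $\delta\in[0,1)$.\\
\textbf{Initialize}: $A=[n]$, $a=K$, $b^*=\lceil\log_2(N_KK^6\ln(e/\delta))\rceil$, which is $\infty$ if $\beta=\infty$ or $\delta=0$.\\[2pt]
\textbf{While} $a>\max\{64,\frac12\log_2\rho\}$, play a round:
\begin{enumerate}
\item If $a=K$ and $b^*<K$, the round is \emph{long}: $b=b^*$ and $q=1/(N_KK)$.\\ Otherwise it is \emph{short}: $u=\lceil5\log_2a\rceil$, $b=\lceil(a+u)/2\rceil$ and $q=2^{u-b}$.
\item Put each arm of $A$ in $R$ independently with probability $q$. \emph{Check} that $|R|\le q2^{a+2}$.
\item Find $\theta_{a-1},\dots,\theta_b$ with capacities $c_k=\lceil(1+1/a)q2^k\rceil$. In a long round, use Block Calibration on $R$. In a short round, evaluate all of $R$ at rung $b$ and apply $\Halve(R,a,b,c)$ to the recorded keys.
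\item Screen $A$ in one lap. \emph{Check} throughout that at most $(1+4/a)2^k$ arms have passed each rung $k$. In a short round, also \emph{check} at the end that at least $2^k$ arms passed each rung $k$ with $\theta_k<\infty$.
\item Replace $A$ by the arms that passed rung $b$, and $a$ by $b$.
\end{enumerate}
If a check fails, leave the loop at once, keeping the $A$ and $a$ with which the round began.\\[2pt]
\textbf{Finish}: if $2^a\le\sqrt\rho$, evaluate all of $A$ at rung $0$ in one lap. In all cases run $\Halve(A,a,0,(2^k)_k)$.\\[2pt]
\textbf{output}: the surviving arm. If there is none, the arm whose key is the threshold that removed the last arms.}}
\caption{The sample of a short round is drawn and evaluated during the preceding screening lap, if there is one: an arm's coin is tossed as soon as it survives. If that sample grows too large, its evaluation stops and the failure takes effect after the lap.}\label{fig:alg}
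\end{figure}

\subsection{Analysis of Pilot Halving}

Define
\[
\Lambda_\rho(x)=\log_2(1+\log_\rho x).
\]
Unless stated otherwise, $O(\cdot)$ hides absolute constants and $o(1)$ depends only on $n$. Proofs are deferred to the appendix.

\begin{theorem}[Arbitrary costs -- sufficiency]\label{thm:upper}
On any losses, Pilot Halving makes $O(n)$ observations and $O(\rho h)$ pulls. Its expected number of pulls is at most $(\log_2n+O(\sqrt\rho))h$, and its expected switching cost is at most
\[
\Big(\Lambda_\rho\big(\min\{n,\ \beta\ln(e/\delta)\}\big)+O(1)\Big)L .
\]
If $H_\epsilon\le h$, then $\nu_{\widehat i}-\nu_1\le\epsilon$ with probability at least $1-\delta$. In particular, the best arm is returned with this probability if $H\le h$.
\end{theorem}

The expected number of pulls is thus at most $(1+o(1))\rho h$, which for $\rho=\log_2n$ matches Successive Halving. With $\delta=0$ the guarantee holds with certainty, at a cost of $O(\log\log n)$ tours. For symmetric costs, a different last step gives an explicit constant.

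\begin{theorem}[Symmetric costs -- sufficiency]\label{thm:sym}
For every symmetric $d$, a variant of Pilot Halving makes $O(n)$ observations and, in expectation, makes at most $(1+o(1))h\log_2n$ pulls and pays at most $(4+o(1))L$. If $H_\epsilon\le h$, then $\nu_{\widehat i}-\nu_1\le\epsilon$ with probability at least $1-1/n$. With probability $1-o(1)$, all but $o(n)$ arms are loaded exactly once.
\end{theorem}

\begin{example}
Consider $\sqrt n$ preprocessing pipelines with $\sqrt n$ model settings each. Changing the pipeline costs $1$ and changing the setting is free, so $L=\sqrt n$. If the $\sqrt n$ leading arms lie in different pipelines, Successive Halving visits every pipeline in each of its first $\frac12\log_2n$ rounds. Tuning the pipelines one at a time costs only $L$, but trains $\sqrt n$ finalists to the last rung and so makes at least $\sqrt n\,h$ pulls. Theorem~\ref{thm:sym} achieves the pulls of the first strategy and, within a factor of about four, the switching cost of the second.
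\end{example}

\subsection{Comparison to all other strategies}

Let $\C(h)$ be the class of instances with $H\le h$. An algorithm, which may depend on $h$ and $d$, is \emph{$\delta$-correct} if it returns the best arm with probability at least $1-\delta$ on every instance in $\C(h)$. For every symmetric cost, all three resource bounds of Theorem~\ref{thm:sym} are tight up to constants.

\begin{theorem}[Symmetric costs -- necessity]\label{thm:symlower}
Let $d$ be symmetric and $h\ge4n$. There is an instance in $\C(h)$ on which every $\frac18$-correct algorithm, in expectation, makes at least $\frac h6\ln\frac n2$ pulls and $\frac34n$ observations and pays at least $L/8$.
\end{theorem}

Asymmetry forces additional tours, even for algorithms that adapt after every pull and observe for free.

\begin{theorem}[Arbitrary costs -- necessity]\label{thm:lower}
For all $\beta\ge1$, $\rho\ge2$ and $h\ge17n$, there is a cost $d$ with $L>0$ and asymmetry at most $\beta$ for which the following hold.
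\begin{enumerate}
\item[(a)] If a $\delta$-correct algorithm makes at most $\rho h$ pulls in expectation on every instance in $\C(h)$, then on one of them its expected switching cost is at least
$\big((1-\delta)\Lambda_\rho(\min\{\beta,n\})-O(1)\big)L$.
\item[(b)] If a deterministic algorithm is correct and makes at most $\rho h$ pulls on every instance in $\C(h)$, then on one of them it pays at least $\big(\log_{7\rho}\min\{\beta,n\}-O(1)\big)L$.
\end{enumerate}
\end{theorem}

Take $\delta=1/n$ and $\log_2n\le\rho\le n$. The factor $\ln(e/\delta)\le\rho^2$ in Theorem~\ref{thm:upper} changes $\Lambda_\rho$ by $O(1)$, as does multiplying $\rho$ by a constant. Hence, with $(1+o(1))\rho h$ expected pulls, the optimal switching cost over costs of asymmetry at most $\beta$ is
\[
\Big(\log_2\big(1+\log_\rho\min\{\beta,n\}\big)\pm O(1)\Big)L .
\]
The instances in part (a) satisfy $\bar\gamma(t)\le h/t$, so knowing this envelope does not remove the difficulty. Part (b) shows that deterministic algorithms need exponentially more tours.

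The same methods give the price of a fixed number of tours.

\begin{theorem}[Few passes]\label{thm:passes}
Fix $r\ge1$, let $h\ge17n$, and suppose that the arms may only be visited in $r$ passes over a given order. Then $O(n^{1/(2^r-1)}h\log^5n)$ pulls suffice for an $o(1)$-correct algorithm, and every $\frac12$-correct algorithm needs a budget of $\Omega(n^{1/(2^r-1)}h)$ pulls. The asymptotic notation may depend on $r$.
\end{theorem}

Two passes therefore cost a factor of about $n^{1/3}$ in pulls, and three cost about $n^{1/7}$. The third row of Table~\ref{tab} gives $n^{1/2}$ and $n^{1/3}$.

\subsection{Stochastic arms}

Suppose now that arm $i$ yields independent $1$-sub-Gaussian samples with mean $\nu_i$, and let $H_{\rm st}=\max_{i\ge2}i/\Delta_i^2$.

\begin{theorem}\label{thm:stoch}
When run on the sample averages, Pilot Halving has the costs stated in Theorem~\ref{thm:upper} and misses the best arm with probability at most $\delta+3K\exp(-h/(8H_{\rm st}))$. Conversely, Theorem~\ref{thm:lower}(a) holds for the class of unit-variance Gaussian instances with $H_{\rm st}\le h$, with $\Lambda_\rho$ replaced by $\Lambda_\rho/\log_23$.
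\end{theorem}

For $\delta=0$ this is the error bound of \citet{karnin} at budget $Kh$. The algorithm then only moves forward, so it is a streaming algorithm that holds one arm and some statistics. It attains that error bound with $O(Kh)$ pulls in $O(\log\log n)$ expected passes.

\section{Hyperparameter optimization with shared resources}\label{sec:hpo}

Suppose that a training step takes one unit of time, computing a validation loss takes $\omega$ units, and the switching times are symmetric. For instance, $d$ may be the distance in the tree of shared pipeline stages. Run the algorithm of Theorem~\ref{thm:sym} with $h=h_0,2h_0,4h_0,\dots$, where $h_0=\max\{n,(\omega n+L)/\log_2n\}$. Each run takes expected time $O(h\log n)$. No model has to be reset, because every rung of a run, except its last, was a rung of the previous run. The first run with $h\ge H$ ends after expected time
\[
O(H\log n+\omega n+L),
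\]
and it and each later run are correct with probability at least $1-1/n$. This procedure needs no information about the losses. By Theorem~\ref{thm:symlower}, its running time is optimal up to a constant in the worst case over $\C(h)$, for every $h\ge4n$, every $\omega$ and every symmetric $d$.

If training is reproducible, checkpoints are not needed either. Retraining from scratch at every visit changes the bound on pulls by a constant factor, since an evaluation at rung $k$ still costs at most $t_k$.

\section{Future directions}

Our results are asymptotic, and we report no experiments. The constants were chosen for short proofs, and as written the algorithm departs from Successive Halving only for very large $n$. A version tuned for moderate $n$ would be useful. For asymmetric costs, our lower bound concerns the worst $d$ of a given asymmetry, and the optimal cost for each individual $d$ remains open. We also do not know whether a deterministic algorithm can match Theorem~\ref{thm:sym} up to constants.

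\appendix

\section{Proof of Theorem~\ref{thm:upper}}

Every finite threshold used by the algorithm is the key of some arm. Call $\theta_k$ \emph{sound} if $\theta_k=\infty$ or at least $2^k$ of the $n$ arms have $y_k(i)\le\theta_k$. These arms need not have passed the earlier rungs.

\begin{lemma}\label{lem:sound}
Let $\theta_{K-1},\dots,\theta_0$ be sound, and suppose that at most one arm passes all of them. If $H_\epsilon\le h$, the output rule of Figure~\ref{fig:alg} returns an arm with gap at most $\epsilon$.
\end{lemma}

\begin{proof}
If arm $1$ passes every rung, it is returned. Otherwise let $k$ be the first rung it fails. By soundness, at least $2^k$ other arms have loss at most $\ell_{1,t_k}$ at time $t_k$. One of them has index $i>2^k$, and for it $\bar\gamma(t_k)\ge\Delta_i/2$. On the other hand, $t_k\ge H_\epsilon/i$ gives $\bar\gamma(t_k)<\max\{\Delta_i/2,\epsilon/4\}$. Hence $\bar\gamma(t_k)<\epsilon/4$. For $\epsilon=0$ this is impossible.

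For $\epsilon>0$, it follows that every arm whose key at rung $k$ is at most $\theta_k$ has gap less than $\epsilon/2$. The output is either such an arm, or has a smaller key than such an arm at a later rung. Since $\bar\gamma$ is non-increasing, its gap is less than $\epsilon$.
\end{proof}

Given a set $A$ and rungs $a-1,\dots,b$, a \emph{box} is a set $\{i\in A:y_k(i)\le\theta_k\text{ for all }b\le k<a\}$, where thresholds may be infinite.

\begin{lemma}\label{lem:sample}
Let $a\ge8$, $0\le b<a$, $|A|\le2^{a+1}$, and $q2^b\ge wa^5$ with $w\ge1$. Let $R$ contain each arm of $A$ independently with probability $q$, and let $c_k=\lceil(1+1/a)q2^k\rceil$. With probability at least $1-e^{-wa^2}$, we have $|R|\le q2^{a+2}$ and, for every box $Q$ and every $b\le k<a$,
\[
|R\cap Q|\ge c_k\ \Longrightarrow\ |Q|\ge2^k,\qquad\qquad
|R\cap Q|\le c_k\ \Longrightarrow\ |Q|\le(1+4/a)2^k .
\]
\end{lemma}

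\begin{proof}
Put $\eta=1/a$. By Bernstein's inequality, a fixed box satisfies
\begin{equation}\label{eq:approx}
\big||R\cap Q|-q|Q|\big|\le\eta q\max\{|Q|,2^b\}
\end{equation}
except with probability $2\exp(-\eta^2q2^b/3)\le2\exp(-wa^3/3)$. There are at most $(|A|+1)^a\le2^{a(a+2)}\le e^{a^2}/2$ boxes. So \eqref{eq:approx} holds for all of them except with probability $\exp(a^2-wa^3/3)\le e^{-wa^2}$.

Assume that it does. Taking $Q=A$ bounds $|R|$. If $|Q|<2^k$, then $|R\cap Q|<(1+\eta)q2^k\le c_k$. If $|Q|\ge2^b$ and $|R\cap Q|\le c_k$, then $(1-\eta)q|Q|\le c_k\le(1+2\eta)q2^k$, which gives $|Q|\le(1+4\eta)2^k$. For $|Q|<2^b$ this last bound is trivial.
\end{proof}

\begin{lemma}\label{lem:blocks}
For every fixed $R$, Block Calibration has the following properties.
\begin{enumerate}
\item[(i)] If $\theta_k<\infty$, at least $c_k$ arms of $R$ have $y_k(i)\le\theta_k$.
\item[(ii)] At most $c_k$ arms of $R$ pass rung $k$ under $\theta$, and all of them have been evaluated at that rung.
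\item[(iii)] At most $2N_ac_{k+1}$ arms are evaluated at each rung $k<a-1$.
\item[(iv)] The expected switching cost is at most $(2+4/a)L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The blocks are obtained by dividing the range $[0,L]$ of cumulative cost along the tour into $N_a$ equal intervals. For every block $B$, let $\theta^B$ be the thresholds that $\Halve(R\cap B,a,b,c)$ would produce. They do not depend on the choice of pilots.

Property (i) holds by definition. If $\Halve$ is run in $B$ and $\theta_k^B<\infty$, it records $c_k$ keys that are at most $\theta_k^B$. Thus $\theta_k\le\theta_k^B$ for every block in which $\Halve$ is run, and in particular $\theta_k\le\widehat\theta_k$. An arm of $R$ that passes the rungs before $k$ under $\theta$ therefore passes them under the thresholds finally applied in its block, and so is evaluated at rung $k$. At most $c_k$ evaluated arms have key at most $\theta_k$, which proves (ii). Within a block, the screening and $\Halve$ each evaluate at most $c_{k+1}$ arms at rung $k$, which proves (iii).

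Call $B$ \emph{exceptional} if $\theta_k^B<\widehat\theta_k$ for some $k$. In any other block, an arm that passes rung $k$ under $\widehat\theta$ also passes it under $\theta^B$. There are at most $c_k$ such arms, so the screening of that block is never interrupted. Now fix $k$ and sort the blocks by $\theta_k^B$. Those with $\theta_k^B<\widehat\theta_k$ precede the first pilot, so their expected number is at most $1/\pi$. Summing over $k$, the expected number of blocks in which $\Halve$ is run is at most
\[
\pi N_a+a/\pi=2\lceil\beta\rceil a^3 .
\]
Each such block needs at most $a$ extra round trips, each of cost at most $(1+\beta)L/N_a$. The expected cost beyond the two laps is therefore at most $2\lceil\beta\rceil a^3\cdot2a\beta L/N_a\le4L/a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The rounds.} Call $a$ the level of a round. The sequence of levels is fixed in advance, and the checks maintain $|A|\le2^{a+1}$. In a short round $a>64$, so $u\le b$ and
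\begin{equation}\label{eq:levels}
b\le\frac a2\Big(1+\frac{5\log_2a+2}{a}\Big)\le\frac{3a}4 .
\end{equation}
There are therefore $O(\log K)$ rounds. Let $a_0>a_1>\cdots$ be the levels of the short rounds. They decrease geometrically, so the product of the factors in parentheses in \eqref{eq:levels} is bounded, and $a_j=O(a_02^{-j})$. Put $\kappa=\min\{n,\beta\ln(e/\delta)\}$. Since $\rho\ge\log_2n$, we have $a_0=\min\{K,b^*\}=O(\log\rho+\log\kappa)$. The loop ends once $a\le\frac12\log_2\rho$, so there are at most $\Lambda_\rho(\kappa)+O(1)$ short rounds.

\emph{The checks.} The coins of a round are independent of its set $A$. Lemma~\ref{lem:sample} applies with $w=1$ in a short round and with $w=\ln(e/\delta)$ in a long one. Suppose that its event holds, and let $Q_k$ be the box of arms that pass rung $k$. In both kinds of round $|R\cap Q_k|\le c_k$, by the definition of $\Halve$ or by Lemma~\ref{lem:blocks}(ii). Hence $|Q_k|\le(1+4/a)2^k$. In a short round with $\theta_k<\infty$ we have $|R\cap Q_k|=c_k$, hence $|Q_k|\ge2^k$. So a round at level $a$ fails a check with probability at most $e^{-a^2}$.

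\emph{Correctness.} The thresholds of a failed round are discarded. Those of a completed short round are sound by its last check, and those of the final $\Halve$ are sound by construction. On the event of Lemma~\ref{lem:sample}, those of the long round are also sound: apply Lemma~\ref{lem:blocks}(i) and the first implication of Lemma~\ref{lem:sample} to the box $\{i:y_k(i)\le\theta_k\}$. That event fails with probability at most $(\delta/e)^{K^2}\le\delta$. Lemma~\ref{lem:sound} now gives the guarantee.

\emph{The finish.} From level $a$, the final $\Halve$ takes at most $a$ laps, $O(ah)$ pulls and $O(2^a)$ observations. Since $\sum_aae^{-a^2}=O(1)$, failed checks add $O(1)$ laps and $O(h)$ pulls in expectation. They never add more than $O(Kh)$ pulls and $O(n)$ observations. If no check fails, then $a\le64$ or $2^a\le\sqrt\rho$. The finish then takes $O(1)$ laps, $O(\sqrt\rho\,h)$ pulls and $O(\sqrt\rho\log\rho)=O(n)$ observations.

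\emph{Switching.} Each round has one screening lap. The calibration of a short round shares the preceding lap, except that a short first round needs a lap of its own. The calibration of a long round costs at most $3L$ in expectation by Lemma~\ref{lem:blocks}(iv). The expected total is at most $(\Lambda_\rho(\kappa)+O(1))L$.

\emph{Pulls and observations.} Calibrating a short round takes at most
\[
|R|\,t_b\le2^{u-b+a+2}\cdot2h/2^b\le8h
\]
pulls and at most $a|R|\le a2^{b+2}=O(2^a)$ observations. In the long round $c_{k+1}\le4q2^k$. By Lemma~\ref{lem:blocks}(iii), its calibration evaluates at most $8\cdot2^k/K$ arms at each rung $k<K-1$, and at most $n$ arms at rung $K-1$. This takes $O(h)$ pulls and $O(n)$ observations.

Screening at rung $K-1$ takes $O(h)$ pulls and $n$ observations. At most $(1+4/a)2^{k+1}$ arms are screened at a later rung $k$, where $a$ is the level of the round containing rung $k+1$. Each needs one observation and at most $t_k-t_{k+1}\le h/2^{k+1}+1$ pulls. A round at level $a$ has at most $a$ rungs, so the terms $4/a$ contribute $O(h)$ pulls per round. All rounds together thus take $O(n)$ observations and $(K+O(\log K))h$ pulls. Adding the finish and using $\log K=O(\sqrt\rho)$ completes the proof.
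\end{proof}

\section{Proof of Theorem~\ref{thm:sym}}

\begin{proof}
Take $\beta=1$, $\rho=\log_2n$ and $\delta=1/n$, so that $b^*=\Theta(\log K)$. For all large $n$ the first round is long. For the remaining $n$, use Successive Halving. If a check fails in the long round, finish as in Figure~\ref{fig:alg}. Otherwise finish by running Block Calibration on the set $A$ of survivors, with $a=b^*$, $b=0$ and $c_k=2^k$.

By Lemma~\ref{lem:blocks}(i) and (ii), the resulting thresholds are sound, the arms passing each rung are known, and at most one arm passes rung $0$. Correctness follows as before. By (iii), this last step takes $O(a^6h)=o(Kh)$ pulls and $O(a^52^a)=o(n)$ observations.

Its first lap can be merged with the screening lap of the long round: after screening a pilot block, run $\Halve$ on that block's survivors before moving on. The pilots are independent of $A$, and each still needs at most $a$ extra round trips. The expected switching cost is therefore at most
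\[
(2+4/K)L+(2+4/b^*)L+Ke^{-K^2}L=(4+o(1))L .
\]
If no check fails, the only arms loaded more than once belong to the sample of the long round or to $A$. Both sets have size $o(n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:symlower}}

\begin{proof}
Let $T=h/4\ge n$. The base instance is $\ell_{i,t}=i$, with $H=n$. Alternative $1$ changes every loss of arm $1$ to $n+1$, and also has $H=n$. For $j\ge2$, alternative $j$ changes $\ell_{j,t}$ to $0$ for $t\ge T/j$. In it, $\Delta_i\ge i-1$ and $\bar\gamma\le j$, and $\bar\gamma(t)=0$ for $t\ge T/j$. So $\bar\gamma^{-1}(\Delta_i/2)$ equals $1$ for $i>2j+1$ and is at most $\lceil T/j\rceil$ otherwise. This gives $H\le\frac52T+n\le h$.

Arm $1$ is returned with probability at least $7/8$ on the base instance and at most $1/8$ on each alternative. Runs with the same coins agree until a changed loss is observed. On the base instance, for each $j$, the algorithm therefore observes with probability at least $3/4$ a loss that alternative $j$ changes. In expectation it makes at least $\frac34n$ observations and $\frac34\sum_{j=2}^nT/j\ge\frac h6\ln\frac n2$ pulls.

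Each arm is visited with probability at least $3/4$, so each cut of the set of arms is crossed with probability at least $1/2$. Let $x_e$ be twice the expected number of switches along the undirected edge $e$. Then every cut has $x$-weight at least $1$. For any such $x\ge0$, a minimum spanning tree costs at most $2\sum_ed_ex_e$ \citep{gw}. Since $L$ is at most twice the cost of that tree, the expected switching cost $\frac12\sum_ed_ex_e$ is at least $L/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Let $M=2^D\ge2$ be the largest power of two that is at most $\min\{n,\beta+1\}$. Label the arms by the integers $M-n\le x<M$. Arm $x\ge0$ sits at position $x$, and the other arms sit at position $0$. Moving from position $x$ to position $x'$ costs $(x'-x)\bmod M$. The asymmetry is at most $M-1\le\beta$, and $L=M$. A \emph{sweep} is a maximal part of a run during which the position does not decrease. A run with $S$ sweeps costs at least $(S-2)L$.

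\subsection{Randomized algorithms}

Let $T=h/17\ge n$. For $0\le p<M$ and a power of two $m\le M$, let $I_m(p)$ be the interval $\{jm,\dots,(j+1)m-1\}$ that contains $p$. For $x>p$, let $m_p(x)$ be the least $m$ with $x\in I_m(p)$. Instance $p$ has losses
\[
\ell^p_{x,t}=\begin{cases}-x+2m_p(x)&\text{if $x>p$ and $t\ge T/m_p(x)$},\\ -x&\text{otherwise,}\end{cases}
\]
with limits $\nu_x^p$. At first the arms appear to improve along the cycle. The closer an arm beyond $p$ is to $p$, in the dyadic sense, the longer it takes to reveal that it is bad.

We have $\nu^p_x-\nu^p_p\ge|x-p|$. So $p$ is the best arm and $\Delta_i\ge(i-1)/2\ge i/4$. Also $\bar\gamma(t)<2T/t$. Hence $H\le\max_ii\lceil16T/i\rceil\le h$. \emph{Gaussian instance} $p$ has unit variances and means $\nu_x^p/\sqrt T$, and satisfies $H_{\rm st}\le8T\le h$.

Let $p'=\max I_m(p)$. Since dyadic intervals are nested, the definition gives two facts.
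\begin{enumerate}
\item[(F1)] Instances $p$ and $p'$ agree on all arms outside $I_m(p)$.
\item[(F2)] On $I_m(p)$ they agree at all times $t<T/m$, and their limits differ by at most $2m$.
\end{enumerate}

\begin{lemma}\label{lem:hybrid}
Let $M\ge m_0\ge\dots\ge m_s$ be powers of two and let $p$ be uniform. Suppose that an algorithm makes at most $s$ sweeps and $\lambda T$ pulls, whatever losses it is shown. The probability that it returns $p$ is at most
\[
\frac1{m_s}+\lambda\sum_{j=1}^s\frac{m_j^2}{m_{j-1}}\quad\text{on instance $p$},\qquad
\frac1{m_s}+\Big(\lambda\sum_{j=1}^s\frac{m_j^3}{m_{j-1}}\Big)^{1/2}\quad\text{on Gaussian instance $p$}.
\]
\end{lemma}

\begin{proof}
Let $J_j=I_{m_j}(p)$ and $p_j=\max J_j$. In the \emph{hybrid run}, the algorithm is answered according to instance $p_j$ during sweep $j$. This run depends on $p$ only through $J_s$, so it returns $p$ with probability at most $1/m_s$.

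Fix $j$, and condition on $J_{j-1}$ and the algorithm's coins. The \emph{reference run} follows the hybrid run for $j-1$ sweeps, and in sweep $j$ shows the loss $-x$ on every arm $x$. It is determined by the conditioning. Instance $p_j$ shows $-x$ on all arms $x\le p_j$, so the two runs agree until sweep $j$ ends or moves beyond $p_j$. After that the sweep cannot return to $J_j$. The two runs therefore take the same actions inside $J_j$ during sweep $j$. Moreover, any fixed arm lies in $J_j$ with conditional probability at most $m_j/m_{j-1}$.

In the reference run, at most $\lambda m_j$ arms reach time $T/m_j$. So with probability at least $1-\lambda m_j^2/m_{j-1}$, the hybrid run observes no arm of $J_j$ at a time $t\ge T/m_j$ during sweep $j$. If this holds for every $j$, then by (F1) and (F2) the hybrid run equals the run on instance $p$. This proves the first bound.

In the Gaussian case, let the algorithm see every sample. Write each sample as its mean plus a standard normal variable, and include these variables in the conditioning. The reference run now uses the means $-x/\sqrt T$ in sweep $j$. Let $X_j$ count the pulls of the hybrid run in $J_j$ during sweep $j$. The same comparison gives $\E X_j\le\lambda Tm_j/m_{j-1}$. By the chain rule, (F1) and (F2), the Kullback--Leibler divergence of the hybrid run from the true run, averaged over $p$, is at most
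\[
\sum_{j=1}^s\frac{(2m_j)^2}{2T}\,\E X_j\le2\lambda\sum_{j=1}^s\frac{m_j^3}{m_{j-1}} .
\]
The inequalities of Pinsker and Jensen give the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $g,s\ge1$ be integers with $g2^{s+2}\le D$. Put $f(i)=2^{i+2}-i-3$, so that $f(0)=1$ and $f(i+1)=2f(i)+i+2$. Take $\lambda=2^g$ and $m_j=2^{gf(s-j)}\le M$. The first bound of Lemma~\ref{lem:hybrid} is then at most
\begin{equation}\label{eq:three}
2^{-g}+\sum_{i\ge0}2^{-g(i+1)}\le3\cdot2^{-g}.
\end{equation}
Run the given algorithm on instance $p$ for uniform $p$, and let $S$ be its number of sweeps. Apply \eqref{eq:three} to the version that gives up rather than exceed $s$ sweeps or $2^gT$ pulls. Together with Markov's inequality for the pulls, this yields
\[
\P(S\le s)\le\delta+17\rho\,2^{-g}+3\cdot2^{-g}\le\delta+20\rho\,2^{-g}.
\]
Let $g_0=\lceil\log_2(40\rho)\rceil$ and $s^*=\max\{0,\lfloor\log_2(D/g_0)\rfloor-2\}$. For $1\le s\le s^*$, the choice $g=g_0+s^*-s\le g_02^{s^*-s}$ is admissible, and it gives $\P(S\le s)\le\delta+2^{s-s^*-1}$. Hence
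\[
\E S\ge\sum_{s=1}^{s^*}\P(S>s)\ge(1-\delta)s^*-1 .
\]
Since $D\ge\log_2\min\{\beta,n\}-1$ and $g_0=O(\log\rho)$, we have $s^*\ge\Lambda_\rho(\min\{\beta,n\})-O(1)$. Some $p$ has expected cost at least the average, which is at least $(\E S-2)L$.
\end{proof}

\subsection{Deterministic algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Now let $T=h/3$ and $z=\lceil3\rho\rceil$, and let $s$ be the largest integer with $2(2z)^s\le M$. Since $2z\le7\rho$, it suffices to show that more than $s$ sweeps are needed, and we may assume $s\ge1$. Make the algorithm give up rather than exceed $s$ sweeps or $\rho h$ pulls. We build an instance in $\C(h)$ on which it fails.

Put $n_j=2(2z)^{s-j}$ and $\sigma_j=(4z)^{-j}$. Let $\tau_0=1$ and $\tau_j=T/n_j$ for $j\ge1$. Let $G_0$ consist of $n_0$ arms at distinct positions, and give all other arms the constant loss $v_0=0$. After stage $j$ there will be a set $G_j$ of $n_j$ arms with two properties. All losses are fixed except those of $G_j$ at times $t\ge\tau_j$, and no arm of $G_j$ reaches time $\tau_j$ in the first $j$ sweeps.

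At stage $j=1,\dots,s$, split $G_{j-1}$ into $z$ consecutive groups of $2n_j$ arms. Tentatively give group $l=1,\dots,z$ the loss $v_{j-1}-l\sigma_j$ from time $\tau_{j-1}$ on, and simulate sweep $j$. At most $3\rho n_j$ arms have reached time $\tau_j$, so some group $l^*$ contains $n_j$ arms that have not. These form $G_j$. Set $v_j=v_{j-1}-l^*\sigma_j$. Change the tentative loss of the groups after $l^*$ to $v_{j-1}$. This does not affect the run before sweep $j$ leaves group $l^*$. Fix all tentative losses except those of $G_j$ at times $t\ge\tau_j$. Both properties now hold for $j$.

Finally, $G_s$ has two arms, and at least one of them is not returned. From time $\tau_s$ on, give that arm the loss $v_s-\sigma_{s+1}$ and the other the loss $v_s$. The algorithm then misses the unique best arm.

It remains to bound $H$. Let $1\le j\le s$. From time $\tau_{j-1}$ on, the arms outside $G_j$ are constant. The losses of $G_j$ lie in $[v_j-\sigma_j/3,v_j]$, because $z\sum_{l>j}\sigma_l\le\sigma_j/3$. Every arm outside the group chosen at stage $j$ has limit at least $v_j+\sigma_j$. So for $i>2n_j$ we have $\Delta_i\ge\sigma_j$ and $\bar\gamma^{-1}(\Delta_i/2)\le\lceil\tau_{j-1}\rceil$. Therefore $i\,\bar\gamma^{-1}(\Delta_i/2)$ is at most $n$ for $i>2n_1$, and at most $2T+n$ for $2n_j<i\le2n_{j-1}$ with $j\ge2$. The latter bound also holds for $i\le2n_s$, since $\bar\gamma$ vanishes from time $\tau_s$ on. Thus $H\le h$.
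\end{proof}

\section{Proof of Theorem~\ref{thm:passes}}

\begin{proof}
Let $\mu=n^{1/(2^r-1)}$, and assume that $n$ is large. Play $r-1$ short rounds, modified as follows. Round $j$ goes from level $a=a_{j-1}$ to level $b=a_j$, where $a_j=\lceil(2^{r-j}-1)\log_2\mu\rceil$, and uses $q=K^52^{-b}\le1$. Note that $a_0=K$. Round $j$ is calibrated in pass $j$ and screened in pass $j+1$. In pass $r$, evaluate each survivor at rung $0$ immediately, and afterward apply $\Halve$ to the recorded keys. Give up if a check fails.

By Lemma~\ref{lem:sample}, the algorithm gives up with probability $o(1)$. Otherwise it is correct by Lemma~\ref{lem:sound}. Since $a-2b\le\log_2\mu+1$, each calibration takes at most $q2^{a+2}t_b\le16K^5\mu h$ pulls. Screening takes $O(Kh)$ pulls in total, and the at most $4\mu$ final survivors take $O(\mu h)$.

For the lower bound, use the instances of Lemma~\ref{lem:hybrid} with $M>n/2$, listing the arms by increasing label. Then $r$ passes make at most $r$ sweeps. Suppose that the budget is $\lambda T$, where we may assume $\lambda\ge1$. Let $m_r=8$, and let $m_{j-1}$ be the least power of two that is at least $8r\lambda m_j^2$. Then $m_0=O(\lambda^{2^r-1})$. If $m_0\le M$, the lemma bounds the success probability by $1/4$. Hence $m_0>M$, which gives $\lambda=\Omega(\mu)$.
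\end{proof}

\section{Proof of Theorem~\ref{thm:stoch}}

\begin{proof}
Condition on all samples. The cost bounds hold for any losses, and all thresholds are sound with probability at least $1-\delta$. If they are sound, arm $1$ can fail rung $k$ only when at least $m=2^k$ other arms have an average at most that of arm $1$ at time $t_k$. At least $m/2$ of these arms have index $i>m/2$.

Now average over the samples. Arm $i$ has such an average with probability at most $\exp(-t_k\Delta_i^2/4)\le e^{-\alpha i}$, where $\alpha=h/(4mH_{\rm st})$. We may assume $h\ge8H_{\rm st}$, since the claim is otherwise trivial. By Markov's inequality, the event above has probability at most
\[
\frac2m\sum_{i>m/2}e^{-\alpha i}\le\frac2m\Big(1+\frac1\alpha\Big)e^{-\alpha m/2}\le3\exp\Big(-\frac h{8H_{\rm st}}\Big).
\]
A union bound over the $K$ rungs gives the error bound.

For the converse, let $g,s\ge1$ satisfy $g3^{s+2}\le D$. Put $f(i)=3^{i+1}-i-2$, so that $f(0)=1$ and $f(i+1)=3f(i)+2i+3$. With $\lambda=2^g$ and $m_j=2^{gf(s-j)}$, the second bound of Lemma~\ref{lem:hybrid} is at most
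\[
2^{-g}+\Big(\sum_{i\ge0}2^{-2g(i+1)}\Big)^{1/2}\le3\cdot2^{-g}.
\]
This replaces \eqref{eq:three}. The rest of the proof of Theorem~\ref{thm:lower}(a) applies with $s^*=\max\{0,\lfloor\log_3(D/g_0)\rfloor-2\}$.
\end{proof}

\end{document}
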